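# Minimax Error and the Value of Idle Computation on Streaming Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning when training points arrive on an arbitrary schedule and only $\rho$ gradients can be computed per time step, the setting of STRSAGA. Losses are smooth and strongly convex, with condition number $\kappa$.

For black-box losses with a localized statistical error bound $\mathcal H(n)\propto n^{-\alpha}$ that also covers the initial error, we give an explicit sample size $t^*$ such that the minimax error on a given schedule is $\Theta(\mathcal H(t^*))$. The lower bound needs sufficiently high dimension and $(t^*)^{1-\alpha}\le\kappa$, which always holds for $\alpha=1$. In this class, the $\kappa^3$ in the guarantee for STRSAGA can be lowered to $\kappa^{2-\alpha}$ and no further.

We then ask what the computations between bursts are worth. Suppose the data are $m$-dimensional, have bounded fourth moment, and enter the loss linearly. For $\kappa$ above a constant and model dimension at least $m+\sqrt\kappa$, we determine the minimax error on every schedule, up to constants in front and in an exponent. Past computation is worth as many data points as a normalized $\ell_{m/2}$ norm of the history of sample sizes.

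## 1 Introduction

A learner on a data stream can store data, but a gradient computation that it does not use now is lost. Jothimurugesan, Tahmasbi, Gibbons and Tirthapura [JTGT18] model this by allowing unlimited memory and $\rho$ gradient computations in each time step. They analyze their algorithm, STRSAGA, through its *effective sample size*. Fix a step $i$. Let $n_j$ be the number of points that have arrived by step $j$, and let $W_j=\rho(i-j)$ be the number of computations that remain after step $j$. For even $\rho$, the effective sample size is

$$t^{\rm STR}=\min_{0\le j\le i}\,(n_j+W_j/2).$$

When $\kappa$ is bounded, their guarantee is the statistical error of $t^{\rm STR}$ points, up to a constant factor.

This leaves two questions. First, regularized problems can have $\kappa$ as large as the data set. What replaces $t^{\rm STR}$ then, if any algorithm is allowed? Second, STRSAGA spends quiet periods refining its model on the points it already has. Could that time be used to prepare for the next burst?

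**Contributions.** We answer both questions schedule by schedule, with lower bounds for all randomized algorithms. The upper bounds are attained without knowing the schedule.

For black-box losses (Definition 1), the optimal effective sample size is

$$t^*=\max\Big\{1,\ \min_{0\le j\le i}\Big(n_j+\frac{W_j^2}{W_j+\kappa}\Big)\Big\}.\tag{1}$$

The minimax error is $\Theta(\mathcal H(t^*))$, provided the dimension is large enough and $(t^*)^{1-\alpha}\le\kappa$ (Theorem 1). This settles the dependence on $\kappa$ in the two main lemmas of [JTGT18] for this class. In particular, having the same STRSAGA sample size as the offline benchmark does not make constant risk-competitiveness possible. The best factor is $\Theta(\kappa^{\alpha/2})$ in the worst case.

In that class idle time is wasted, because new points bring new unknown functions. Our main result concerns the opposite case, $f_x(w)=F(w)-\langle x,w\rangle$ with $x\in\mathbb R^m$, which is the form of regularized maximum likelihood in an exponential family. All of the unknown function $F$ can now be explored in advance. Define the *banked sample size*

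$$b_j=\Big(1+\frac{\rho}{\sqrt\kappa}\sum_{l=1}^{j}(1+n_l)^{m/2}\Big)^{2/m}.\tag{2}$$

For normalized problems (Definition 2) with $\kappa$ above a constant and dimension at least $m+\sqrt\kappa$, Theorem 2 shows that the minimax error is of order

$$\frac1{1+n_i}+\max_{0\le j\le i}\frac{e^{-\Theta(W_j/\sqrt\kappa)}}{b_j}.$$

For example, let $\rho=\lceil\sqrt\kappa\rceil$ and let one point arrive in each of $j$ steps. A burst in the next step can then be absorbed to statistical accuracy if and only if it contains $O(j^{1+2/m})$ points. The optimal algorithm spends half its time solving problems posed by randomly guessed future data.

## 2 Related work

STRSAGA builds on DYNASAGA [DLH16], which grows its sample during optimization. Mokhtari and Ribeiro [MR17] combine a doubling sample with accelerated and variance-reduced solvers, and our first algorithm is a streaming version of that idea. Single-pass methods can compete with the empirical risk minimizer after a burn-in [FGKS15]. Mavrothalassitis et al. [MSDC24] study the total cost of minimizing every prefix of a finite sum. Their model has no budget that expires in each step.

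Finite-sum lower bounds place independent hard functions on orthogonal subspaces [AB15, WS16], and we use this device for Theorem 1. The additional work is to keep the statistical error below $\mathcal H(n)$ at every sample size. The randomized lower bound for strongly convex sums in [WS16] uses dimension polynomial in the inverse accuracy. Shamir's bound for quadratics [Sha26] uses dimension quadratic in the number of queries. Our hard function for Theorem 2 has dimension $O(\sqrt\kappa)$ at every accuracy.

Using idle time on possible future problems is Horvitz's *continual computation* [Hor01]. The closest quantitative work we know is that of Pan et al. [PCSM26]. They give matching bounds on the number of stored solutions needed when a new instance is solved by a warm start and a fixed number of projected gradient steps. Their setting has one offline phase and one online phase. In ours, the future problem is revealed gradually and statistically, computation is charged throughout, and the algorithm is arbitrary. The norm in (2) comes from this gradual revelation.

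Our constructions borrow several classical ideas: smoothed maxima [Nes05, GN15], nested rescaled instances [NY83], disjoint caps on a paraboloid [Bro76], and heavy-tailed random quantizers [Pie70].

## 3 Model and preliminaries

The *schedule* $0=n_0\le n_1\le\cdots$ is fixed. Data points are i.i.d., and $\mathcal S_i$ consists of the first $n_i$. The loss on $x$ is $f_x:\mathbb R^d\to\mathbb R$. We write $\mathcal R=\mathbb Ef_x$ for the risk, $w^*$ for its minimizer, and $\mathcal R^*$ for its minimum. For a sample $\mathcal S$, the empirical risk is $\mathcal R_{\mathcal S}$, and $\mathrm{SUBOPT}_{\mathcal S}(w)=\mathcal R_{\mathcal S}(w)-\min\mathcal R_{\mathcal S}$.

A *gradient computation* chooses an arrived point $x$ and any $w$, and returns $f_x(w)$ and $\nabla f_x(w)$. The algorithm may read the data points, but it learns about the loss only through these computations. It makes $\rho$ of them per step, and all other work is free. After step $i$ it outputs $w_i$, with *error* $\mathrm{err}_i=\mathbb E[\mathcal R(w_i)-\mathcal R^*]$. Our lower bounds hold even if it knows $i$ and the schedule. The letters $c,C$ denote positive absolute constants.

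**Definition 1.** *Let $\kappa=L/\mu$ and $\mathcal H(n)=\mathcal H(1)n^{-\alpha}$ with $1/2\le\alpha\le1$. A problem belongs to the* black-box class *if every $f_x$ is $\mu$-strongly convex and $L$-smooth, $\mathcal R(0)-\mathcal R^*\le\mathcal H(1)$, and for every $n\ge1$ a sample $\mathcal S$ of size $n$ satisfies*

$$\mathbb E\sup_w\big[\mathcal R(w)-\mathcal R^*-2(\mathcal R_{\mathcal S}(w)-\mathcal R_{\mathcal S}(w^*))\big]\le\mathcal H(n).\tag{3}$$

Condition (3) is a localized, or offset, bound in the style of [LRS15]. It follows from the uniform convergence assumption of [DLH16], after doubling $\mathcal H$. For every random $v$ it gives

$$\mathbb E[\mathcal R(v)-\mathcal R^*]\le\mathcal H(n)+2\,\mathbb E\,\mathrm{SUBOPT}_{\mathcal S}(v),\qquad \mathbb E\,\mathrm{SUBOPT}_{\mathcal S}(w^*)\le\mathcal H(n)/2.\tag{4}$$

The second inequality comes from evaluating (3) at the empirical minimizer. Up to the factor 2, the first is the error decomposition of [BB07] used in [JTGT18].

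**Definition 2.** *A problem belongs to the* linear-data class *if $f_x(w)=F(w)-\langle x,w\rangle$, where $x$ lies in the span $\mathbb R^m$ of the first $m$ coordinates. The function $F$ is $1$-strongly convex and $\kappa$-smooth, with $F(0)-\min F\le1$. The mean $\theta=\mathbb Ex$ satisfies $\|\theta\|\le1$ and $\mathbb E\|x-\theta\|^4\le3$. A gradient computation returns $F(w)$ and $\nabla F(w)$, and is allowed even before the first arrival.*

We use two published results.

* **Katyusha** [AZ17, Theorem 2.1]. On an average of $n$ functions that are $\mu$-strongly convex and $L$-smooth, $O(n+\sqrt{n\kappa})$ gradient computations reduce the expected sub-optimality by any fixed factor.
* **Accelerated gradient descent** [Nes04, Section 2.2]. On one such function, $k$ gradient computations multiply the sub-optimality by at most $2(1-\kappa^{-1/2})^k$.

## 4 The optimal effective sample size

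Write $G(W)=W^2/(W+\kappa)$ for the increasing function that appears in (1).

> **Algorithm 1.** Start from $0$. For $k=0,1,2,\dots$, wait until $2^k$ points have arrived. Then run Katyusha on these points, starting from the previous result, for the fixed number of computations that reduces the expected sub-optimality by a factor of 8. After each time step, output the last completed result.

**Theorem 1.** *Consider the black-box class.*

*(a) On every schedule and at every step, Algorithm 1 has $\mathrm{err}_i\le C\mathcal H(t^*)$. If $n_i\ge1$, it also has $\mathbb E\,\mathrm{SUBOPT}_{\mathcal S_i}(w_i)\le C\mathcal H(t^*)$.*

*(b) Fix a schedule and a step with $(t^*)^{1-\alpha}\le\kappa$, and let $d\ge C(t^*+\sqrt{\kappa t^*})$. Every algorithm has $\mathrm{err}_i\ge c\mathcal H(t^*)$ on some problem. If $n_i\ge Ct^*$, then also $\mathbb E\,\mathrm{SUBOPT}_{\mathcal S_i}(w_i)\ge c\mathcal H(t^*)$.*

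*Proof of (a).* Suppose $v$ is computed from the first $n'$ points and has expected sub-optimality $\epsilon$ on them. Let $\mathcal S$ consist of the first $n\ge n'$ points. Split $\mathcal S$ into the old points and the new ones, which are independent of $v$. By (4),
$$\mathbb E[\mathcal R_{\mathcal S}(v)-\mathcal R_{\mathcal S}(w^*)]\le2\epsilon+\mathcal H(n').$$
Hence $\mathbb E\,\mathrm{SUBOPT}_{\mathcal S}(v)\le2\epsilon+2\mathcal H(n')$.

Let $\epsilon_k$ be the expected sub-optimality of the result of run $k$ on its own sample. The starting point has expected sub-optimality at most $2\mathcal H(1)$ on any sample, so $\epsilon_0\le\mathcal H(1)$. By induction,
$$\epsilon_k\le\big(2\epsilon_{k-1}+2\mathcal H(2^{k-1})\big)/8\le\mathcal H(2^k).$$
The result of run $k$ therefore has error, and expected sub-optimality on $\mathcal S_i$, at most $4\mathcal H(2^k)$.

Runs $0,\dots,k$ cost at most $C_0(2^k+\sqrt{2^k\kappa})$ in total, for a constant $C_0\ge1$. Suppose $t^*\ge(1+4C_0^2)2^k$, and let $j\le i$ be the last step with $n_j<2^k$. Then $G(W_j)\ge4C_0^2\,2^k$. Since $W\ge\max\{G(W),\sqrt{\kappa G(W)}\}$, the remaining $W_j$ computations pay for all these runs. None of them waits for data after step $j$, so run $k$ is completed. If no $k$ qualifies, then $t^*=O(1)$ and the bound $O(\mathcal H(1))$ suffices. $\square$

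Part (b) is proved in Appendix A. The hard problem has $\Theta(t^*)$ types of data points, each carrying its own unknown function. At the step $j$ attaining (1), most types have not appeared, and $W_j$ computations are too few to handle them.

**Discussion:** The condition $(t^*)^{1-\alpha}\le\kappa$ excludes the range where $\mathcal H$ overstates the statistical error. Indeed, (3) with $n=1$ and $w=w^*-\nabla f_x(w^*)/L$ gives $\mathbb E\|\nabla f_x(w^*)\|^2\le L\mathcal H(1)$. The usual asymptotic rate of SGD is then $O(\kappa\mathcal H(1)/t)$, which improves on $\mathcal H(t)$ when $t^{1-\alpha}\gg\kappa$.

## 5 Banking idle computation

We turn to the linear-data class. With $b_j$ as in (2), put

$$E_i(\omega)=\frac1{1+n_i}+\max_{0\le j\le i}\frac{e^{-\omega W_j/\sqrt\kappa}}{b_j}.$$

**Theorem 2.** *Consider the linear-data class.*

*(a) On every schedule and at every step, Algorithm 2 below has $\mathrm{err}_i\le C\,E_i(c)$.*

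*(b) Let $\kappa\ge C$ and $d\ge m+\sqrt\kappa$. For every schedule, step and algorithm, some problem with Gaussian data has $\mathrm{err}_i\ge c\,E_i(C)$.*

*The constants do not depend on $m$.*

The lower bound is proved in Appendix B. Its idea is that $F$ hides an independent hard function for each candidate value of $\theta$ in an $r$-separated set. A computation made with $n$ points in hand reaches the correct function with probability at most $(Cr^2(1+n))^{m/2}$. These probabilities add up over time, and about $\sqrt\kappa$ successes are needed to make progress. Solving for $1/r^2$ gives (2).

For the upper bound, write $F_\beta=F-\langle\beta,\cdot\rangle$, so that $\mathcal R=F_\theta$.

**Lemma 1.** *If $F_\beta(v)-\min F_\beta\le r^2/2$, then $F_{\beta'}(v)-\min F_{\beta'}\le(r+\|\beta-\beta'\|)^2/2$.*

*Proof.* Let $w$ minimize $F_\beta$, and put $\delta=\|\beta-\beta'\|$. Strong convexity gives $\|v-w\|\le r$ and, for every $u$,
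$$F_{\beta'}(v)-F_{\beta'}(u)\le r^2/2-\|u-w\|^2/2+\delta(r+\|u-w\|)\le(r+\delta)^2/2.\qquad\square$$

The algorithm keeps a table of triples $(\beta,v,r)$ that satisfy the hypothesis of Lemma 1. Initially the table contains $(0,0,\sqrt2)$. Let $\Delta(\beta')$ be the minimum of $r+\|\beta-\beta'\|$ over the table, and call a minimizing triple *best for $\beta'$*.

The operation $\mathrm{Solve}(\beta')$ starts from the vector $v$ of a best triple and runs $\lceil4\sqrt\kappa\rceil$ accelerated steps on $F_{\beta'}$. This reduces the sub-optimality by a factor of at least 16. The result $v'$ is stored as $(\beta',v',\Delta(\beta')/4)$.

> **Algorithm 2.** Work in rounds of $B=2\lceil4\sqrt\kappa\rceil$ computations, regardless of the boundaries between time steps. At the start of round $q$, let $N_q$ be one plus the number of arrived points. Let $\bar x_q$ be their mean, or $0$ if there are none.
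>
> 1. Draw $J\ge0$ with $\Pr[J=a]=2^{-a-1}$, and draw $U$ uniformly from the unit ball of $\mathbb R^m$.
> 2. Run $\mathrm{Solve}(\bar x_q)$ and $\mathrm{Solve}(\bar x_q+2^JU/\sqrt{N_q})$.
>
> After each time step, output the vector of a triple that is best for the current sample mean.

**Analysis of Algorithm 2:** Call $N_q^{m/2}$ the *mass* of round $q$. Divide the rounds into consecutive stages $\ell=1,2,\dots$, ending stage $\ell$ as soon as its total mass reaches $2^{\ell m}$. This division depends only on the schedule.

**Lemma 2.** *Once $\ell$ stages are complete, $\mathbb E\,\Delta(\theta)^2\le C4^{-\ell}$.*

*Proof.* Let $\delta_\ell$ be the distance from $\theta$ to the nearest argument of Solve in stage $\ell$. We first bound $\mathbb E\delta_\ell^2$.

Put $\xi_q=\sqrt{N_q}\,\|\bar x_q-\theta\|$. Expanding the fourth moment of a sum of independent centered vectors gives $\mathbb E\xi_q^4\le36$. Let $V$ be the mass-weighted average of $\xi_q^4$ over the stage. Let $A\ge1$ be the least power of two with $A^4\ge2V$, so that $\mathbb EA^4\le C$. Call a round *good* if $\xi_q\le A$. By Markov's inequality, good rounds carry at least half the mass of the stage.

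Condition on the data and fix $r>0$. If $r\ge A/\sqrt{N_q}$ for some good round, its first Solve shows that $\delta_\ell\le r$. Suppose otherwise. In a good round, with probability $1/(2A)$, the second argument is uniform in a ball of radius $A/\sqrt{N_q}$ that contains $\theta$. Shrinking this ball toward $\theta$ shows that a fraction at least $(r\sqrt{N_q}/(2A))^m$ of it lies within distance $r$ of $\theta$. The draws are independent, so in both cases

$$\Pr[\delta_\ell>r\mid\text{data}]\le\exp\Big(-\frac1{4A}\Big(\frac{2^\ell r}{2A}\Big)^m\Big)\le\exp\Big(-\Big(\frac{2^\ell r}{8A^2}\Big)^m\Big).$$

Integration gives $\mathbb E\delta_\ell^2\le64\,\Gamma(1+2/m)\,4^{-\ell}\,\mathbb EA^4\le C4^{-\ell}$.

The function $\Delta$ is 1-Lipschitz and never increases over time. After $\mathrm{Solve}(\beta)$, the new value of $\Delta(\theta)$ is at most a quarter of its old value plus $\frac54\|\beta-\theta\|$. So the $L^2$ norm $e_\ell$ of $\Delta(\theta)$ after stage $\ell$ satisfies $e_\ell\le e_{\ell-1}/4+C2^{-\ell}$, with $e_0\le1+\sqrt2$. Hence $e_\ell\le C2^{-\ell}$. $\square$

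Let $\ell(q)$ be the number of stages completed in the first $q$ rounds.

**Lemma 3.** *For every $Q\ge0$ there is $q\in\{0,\dots,Q\}$ such that $\ell(Q)-\ell(q)\ge(Q-q)/2$ and rounds $1,\dots,q$ have total mass at most $4\cdot2^{(\ell(q)+1)m}$.*

*Proof.* Call a round *closing* if it ends a stage, and *open* otherwise. Choose $q$ to maximize the number of open rounds minus the number of closing rounds among $1,\dots,q$. At least half of rounds $q+1,\dots,Q$ are then closing, which gives the first claim.

Every suffix of $1,\dots,q$ has at least as many open rounds as closing ones. So the closing rounds up to $q$ can be matched to distinct later open rounds up to $q$. Mass is nondecreasing in time, so the total mass is at most twice the open mass. The open rounds of stage $l$ have total mass below $2^{lm}$. Summing over $l\le\ell(q)+1$ gives the second claim. $\square$

*Proof of Theorem 2(a).* Let $T=\rho i$ and $Q=\lfloor T/B\rfloor$, and let $\bar x$ be the final sample mean. Lemmas 1 and 2 give

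$$\mathrm{err}_i\le\tfrac12\mathbb E\big(\Delta(\theta)+2\|\bar x-\theta\|\big)^2\le C4^{-\ell(Q)}+\frac C{1+n_i}.$$

Define $b(s)$ for $s\in[0,T]$ by setting $b(\rho j)=b_j$ and interpolating $b^{m/2}$ linearly. Take $q$ from Lemma 3, and put $s=B\max\{q-1,0\}$. Each of the first $s$ computations has no more data available than the start of the following round has. Since $B\le10\sqrt\kappa$,
$$b(s)^{m/2}\le1+40\cdot2^{(\ell(q)+1)m},$$
and so $b(s)\le C4^{\ell(q)}$. Also $T-s\le(Q-q+2)B$. Therefore

$$4^{-\ell(Q)}\le2^{-(Q-q)}4^{-\ell(q)}\le C\,\frac{2^{-(T-s)/(10\sqrt\kappa)}}{b(s)}.$$

The logarithm of the right side is convex in $s$ within each time step. Its maximum is thus attained at some $s=\rho j$. $\square$

## 6 Competitive analysis on specific arrival schedules

The first three corollaries concern the black-box class in sufficiently high dimension, with $\rho$ even.

**Dependence on the condition number.** Put $u=t^{\rm STR}$, and assume $u\ge1$. Lemma 3 of [JTGT18] and the proof of their Lemma 4 give a sub-optimality bound on $\mathcal S_i$ of order $\mathcal H(u)+\mathcal H(1)\kappa^3/u^2$.

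**Corollary 1.** *Algorithm 1 has expected sub-optimality on $\mathcal S_i$ at most*
$$C\min\{u,1+\kappa/u\}^\alpha\,\mathcal H(u)\ \le\ C'\big(\mathcal H(u)+\mathcal H(1)\kappa^{2-\alpha}/u^2\big).$$
*For $\kappa\ge2$ and each integer $1\le u\le\kappa$, there is a schedule on which no algorithm improves the left side by more than a constant factor. No algorithm satisfies the right side with a smaller exponent of $\kappa$.*

*Proof.* For each $j$, either $n_j\ge u/2$ or $W_j\ge u$. Hence $t^*\ge\max\{1,G(u)\}/2$, which gives the first bound. The second follows by considering $u\ge\kappa$ and $u\le\kappa$ separately.

For the converse, let $\rho=2$ and $i=u$, and let a sufficiently large number of points arrive in step 1. Then $t^{\rm STR}=u$ and $t^*\le4\max\{1,G(u)\}$, so Theorem 1(b) applies. Now take $u=\lceil\kappa/A\rceil$ for a large constant $A$, and let $\kappa\to\infty$. The lower bound is $cA^\alpha\mathcal H(u)$, while $\mathcal H(1)\kappa^p/u^2=o(\mathcal H(u))$ for every $p<2-\alpha$. $\square$

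**Sample-competitive schedules.** The offline benchmark of [JTGT18] has sample size $t^D=\min\{n_i,\rho i/2\}$. An algorithm is $z$-risk-competitive if its expected sub-optimality on $\mathcal S_i$ is at most $z\mathcal H(t^D)$. For bounded $\kappa$, their Lemma 4 obtains $z=O(k^{-\alpha})$ whenever $t^{\rm STR}\ge kt^D$.

**Corollary 2.** *Let $0<k\le1$ and $\kappa\ge C$. Over schedules with $t^{\rm STR}\ge kt^D>0$, the best achievable factor is $z=\Theta((\sqrt\kappa/k)^\alpha)$. The lower bound holds on a schedule where an offline algorithm does achieve $O(\mathcal H(t^D))$.*

*Proof.* The upper bound follows from Corollary 1, since $\min\{u,1+\kappa/u\}\le2\sqrt\kappa$.

For the lower bound, put $\rho=2$, $u_0=\lceil\sqrt\kappa\rceil$ and $n=\lfloor u_0/k\rfloor$. One point arrives in step 1, and the other $n-1$ arrive in step $j+1$. Take $i=j+u_0$ with $j$ large. Then $t^D=n$ and $t^{\rm STR}\ge u_0\ge kn$, but $t^*\le1+G(2u_0)\le17$. If all the points instead arrive in step 1, then $t^*=n$. Apply Theorem 1 to both schedules. $\square$

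**Regular arrivals.** An offline algorithm corresponds to the schedule with all arrivals in step 1. For that schedule, (1) equals $t^{\rm off}=\max\{1,\min\{n_i,G(\rho i)\}\}$.

**Corollary 3.** *If $n_{\lfloor i/2\rfloor}\ge kn_i$ with $0<k\le1$, and $(t^{\rm off})^{1-\alpha}\le\kappa$, then Algorithm 1 is within a factor $O(k^{-\alpha})$ of the minimax offline error.*

*Proof.* Each $j$ has $n_j\ge kn_i$ or $W_j\ge\rho i/2$. Thus $t^*\ge\min\{k,1/4\}\,t^{\rm off}$. $\square$

In [JTGT18], this arrival condition is verified with $k=1/8$, with high probability after a burn-in, for skewed, bounded, Bernstein and Poisson arrivals. So these distributions allow a constant competitive ratio even for unbounded $\kappa$.

**Bursts with linear data.** Under the hypotheses of Theorem 2(b), substitution in (2) gives three further consequences.

* *All $n$ points arrive in the last step.* This is the example with which [JTGT18] illustrate lost computation. For $\rho\ge\sqrt\kappa$, the minimax error has order
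$$\frac1{1+n}+\Big(1+\frac{\rho(i-1)}{\sqrt\kappa}\Big)^{-2/m}e^{-\Theta(\rho/\sqrt\kappa)}.$$
The earlier computations help even though they had no data.
* *A steady stream is followed by a burst.* Let $\rho=\lceil\sqrt\kappa\rceil$, let $n_l=l$ for $l\le j$, and let $i=j+1\ge2$. Then $b_l=\Theta(l^{1+2/m})$ for $1\le l\le j$, and $b_i\ge1+n_i$. The minimax error is $\Theta(1/n_i+j^{-1-2/m})$.
* *The data are high-dimensional.* If $m\ge\log_2(1+\rho i)$, then $b_j\le4(1+n_j)$ on every schedule. All the computation up to step $j$ is then worth at most a constant times the data in hand. Escaping this bound takes a number of computations exponential in $m$.

## 7 Conclusion

For black-box losses, formula (1) identifies the best effective sample size in the range covered by Theorem 1. For linear data, formula (2) measures how much past computation can be carried into a burst. Together they give the limits of any improvement to STRSAGA in these two classes. We have not matched the constants in the exponent of Theorem 2, and our algorithms are optimal only in their use of gradient computations.

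## A Proof of the lower bound for black-box losses

In both appendices we bound the average error over a random problem, so some fixed problem is at least as hard. Extra dimensions are filled by adding a known quadratic.

**A hard function.** For $z\in\mathbb R^D$, let $\bar z$ be the mean of its coordinates, and let $\mathrm{top}(z)=\max\{0,z_1,\dots,z_D\}$. Define

$$M(z)=\max\Big\{\langle p,z\rangle-\frac{\|p\|^2}{2D}:\ p\ge0,\ \sum_ep_e\le1\Big\}.$$

This function is convex, nonnegative, $D$-smooth, and 1-Lipschitz in $\ell_\infty$. It satisfies
$$\mathrm{top}(z)-\tfrac1{2D}\le M(z)\le\mathrm{top}(z).$$
Its gradient is the maximizer, which has the form $p_e=D(z_e-\tau)_+$ for some $\tau\ge0$. Since $p_e\le1$, we have $\tau\ge\mathrm{top}(z)-1/D$. Thus $M(z)$ and $\nabla M(z)$ are determined by the coordinates that exceed $\mathrm{top}(z)-1/D$.

A *field* is a $D\times D$ grid of cells. Its top row is marked, and every other cell is marked independently with probability $1/D$. Let $Da_e$ be the height of the lowest mark in column $e$. Then $a\in(0,1]^D$, and
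$$\mathbb E(1-\bar a)=(1-1/D)^D<0.368.$$
A *query* $y$ to the field returns the value and gradient of $M(y-a)$.

**Lemma 4.** *Adaptive queries to independent fields can be answered by uncovering cells, so that the following hold.*

*(i) Each query uncovers at most $2D$ new cells in conditional expectation.*

*(ii) After a query $y$, if $U$ cells of that field are uncovered, then $\bar y-\mathrm{top}(y-a)\le U/D^2$.*

*Proof.* Give the cell in column $e$ at height $\ell$ the score $y_e-\ell/D$. Inspect the cells of positive score in decreasing order, uncovering them as needed, and stop at the first mark. Let $h$ be its score, or $0$ if no mark is found. Then $h=\mathrm{top}(y-a)$. Given the past, each newly uncovered cell is marked with probability at least $1/D$. So this phase uncovers at most $D$ new cells in expectation.

Next uncover all cells of score greater than $h-1/D$. Those still covered have scores in $(h-1/D,h]$, so there is at most one per column. The answer to the query is now determined, which proves (i).

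Since $y_e-h\le a_e\le1$, column $e$ now has at least $D(y_e-h)$ uncovered cells. Summing over the columns proves (ii). $\square$

*Proof of Theorem 1(b).* Put $t=t^*$. Choose $j$ attaining the inner minimum in (1), and put $W=W_j$. Then $n_j\le t$, and $G(W)\le t$ gives $W\le t+\sqrt{\kappa t}$. Set
$$N=\lceil10^8t\rceil,\qquad D=\big\lfloor\sqrt{\kappa/(3N)}\big\rfloor.$$
These choices give $n_j\le N/10$ and $W\le N(D+1)/5000$.

A data point is a uniformly random type $k\in\{1,\dots,N\}$. The model has blocks $w_1,\dots,w_N$, and the loss has the form
$$f_k(w)=\varphi_k(w_k)+\frac1N\sum_{l=1}^N\chi(w_l).$$
Thus $\mathcal R(w)=\frac1N\sum_lP_l(w_l)$, where $P_l=\varphi_l+\chi$.

In a sample of size $n$, let $\nu_l$ be $N$ times the frequency of type $l$. Then $\mathbb E\nu_l=1$ and $\mathrm{Var}\,\nu_l\le N/n$. The supremum in (3) is the average over the blocks of
$$Z=\sup_y\big[-(P(y)-P(y^*))+2(1-\nu)(\varphi(y)-\varphi(y^*))\big],$$
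where $y^*$ minimizes $P$ and we omit the block index.

In each of the two cases below, we show that the condition number is at most $\kappa$, the initial error is at most $1/2$, $\mathbb EZ\le C(N/n)^\alpha$ for all $n$, and $\mathrm{err}_i\ge1/7$.

**Case 1: $D\ge50$.** Take independent fields $a^1,\dots,a^N$, and set
$$\varphi_k(y)=M(y-a^k),\qquad\chi(y)=M(y-\mathbf 1)+\frac{\|y-\mathbf 1\|^2}{2D}.$$
Each loss is $1/(ND)$-strongly convex and $3D$-smooth, so the condition number is at most $3ND^2\le\kappa$. Also $P\ge0$ and $P(0)=1/2$.

We bound $Z$. Let $p=\nabla\varphi(y^*)$. Stationarity gives $p_e\le(1-y^*_e)/D$, and $p_e>0$ implies $y_e^*>0$. Hence $\|p\|^2\le1/D$. Write $\varphi(y)-\varphi(y^*)=\langle p,y-y^*\rangle+I$, where $I\ge0$. Then
$$P(y)-P(y^*)\ge I+\|y-y^*\|^2/(2D).$$
This gives three bounds.

* If $\nu\ge1/2$, the last inequality yields $Z\le2(1-\nu)^2$.
* If $\nu\le1$, then $Z\le P(y^*)+\sup(\varphi-\chi)\le3/2$.
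* If $\nu\ge1$, then $Z\le2(\nu-1)\varphi(y^*)\le\nu$.

So $Z\le6(1-\nu)^2$ and $Z\le3/2+\nu$ always hold. It follows that $\mathbb EZ\le6\min\{1,N/n\}\le6(N/n)^\alpha$.

Now reveal to the algorithm all data points, together with the fields of the first $n_j$ points. This accounts for every computation up to step $j$. At most $W$ queries go to the other fields. Treat each block of the output as one more query. For each of these other fields, Lemma 4(ii) gives, at the output block $y$,
$$P(y)\ge\tfrac12-\bar y+M(y-a)\ge\tfrac12-\frac U{D^2}-\frac1{2D}.$$
For the revealed fields we use $P\ge0$. By Lemma 4(i), the expected risk of the output is at least
$$\frac12-\frac{n_j}{2N}-\frac{2(W+N)}{ND}-\frac1{2D}\ge0.35.$$
On the other hand, $P(a)\le(1-\bar a)/2$, so $\mathbb E\mathcal R^*\le0.184$. The error exceeds $1/7$.

**Case 2: $D<50$.** Here $W\le N/100$. Use scalar blocks and independent uniform signs $s_k$, with
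$$\varphi_k(y)=-s_ky,\qquad\chi(y)=\tfrac12y^2+\tfrac{\kappa-1}2(|y|-1)_+^2.$$
The condition number is $\kappa$, the minimizer is $y^*=s$, and the initial error is $1/2$. The difference $P(y)-P(s)$ is at least $(y-s)^2/2$ and at least $\kappa(|y|-1)_+^2/2$. Since $|y-s|\le2+(|y|-1)_+$, we obtain
$$Z\le2(\nu-1)^2\qquad\text{and}\qquad Z\le4|\nu-1|+2(\nu-1)^2/\kappa.$$
Use the first bound for $n\ge N$, and the second, with $\mathbb E|\nu-1|\le2$, for $n<N$. Then
$$\mathbb EZ\le(8+2N^{1-\alpha}/\kappa)(N/n)^\alpha\le C(N/n)^\alpha,$$
where the last step uses $t^{1-\alpha}\le\kappa$.

At most $n_j+W\le0.11N$ types are ever queried. Each other sign remains uniform given the algorithm's view, and contributes at least $1/(2N)$ to the error. So the error again exceeds $1/7$.

**Scaling.** In either case, multiply the loss by $\mathcal H(N)/C$, and rescale $w$ to obtain the prescribed $\mu$. The problem now satisfies Definition 1, has dimension $O(t+\sqrt{\kappa t})$, and forces $\mathrm{err}_i\ge c\mathcal H(t)$. Finally, (4) gives
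$$\mathbb E\,\mathrm{SUBOPT}_{\mathcal S_i}(w_i)\ge(\mathrm{err}_i-\mathcal H(n_i))/2,$$
which proves the last claim. $\square$

## B Proof of the lower bound for linear data

Fix $D\ge100$, $\gamma=10^{-3}$ and $\eta=1/500$. On $\mathbb R^D$, define
$$\Lambda(y)=\mathrm{top}(y)-\bar y/2,\qquad Q(y)=\frac{\|y\|^2}{8D},\qquad g_a(y)=M(y-a)-\bar y/2.$$
The function $\Lambda$ is nonnegative, sublinear and 2-Lipschitz. For $a\in[0,1]^D$ we have $-1.005\le g_a-\Lambda\le0$.

We join convex functions using
$$\psi(t)=\max_{0\le\lambda\le1}(\lambda t-\eta\lambda^2/2).$$
This function vanishes for $t\le0$. It satisfies $t-\eta/2\le\psi(t)\le t_+$, with equality on the left for $t\ge\eta$. Its derivative lies in $[0,1]$ and is $1/\eta$-Lipschitz. If $A_1$ and $A_2$ are convex, then $A_1+\psi(A_2-A_1)$ is a maximum of convex functions, and hence convex.

**Lemma 5.** *For every $K\ge12$ there is a random convex, $50D$-smooth function $h$ on $\mathbb R^D$, with $|h-\Lambda|\le2$, that has the following property. Put $\Phi=h+Q$. For any algorithm making at most $KD/200$ value and gradient queries to $h$, with probability at least $3/4$ every queried point satisfies*
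$$\Phi(y)-\min\Phi\ge\gamma^{2K}/200.$$

*Proof.* **Construction.** For $a\in[0,1]^D$ and $z=y-a$, expanding $Q$ gives
$$g_a(y)+Q(y)=c_a+Q(z)+V_a(z),$$
where
$$c_a=Q(a)-\bar a/2\le0,\qquad V_a(z)=M(z)-\langle\pi,z\rangle,\qquad\pi_e=\frac{2-a_e}{4D}.$$
Each $\pi_e$ lies in $[\frac1{4D},\frac1{2D}]$, and
$$\mathrm{top}(z)-\langle\pi,z\rangle=\Big(1-\sum_e\pi_e\Big)\mathrm{top}(z)+\sum_e\pi_e\big(\mathrm{top}(z)-z_e\big).$$
Therefore
$$\tfrac12\Lambda(z)-\tfrac1{200}\le V_a(z)\le\tfrac32\Lambda(z).\tag{5}$$

Take independent fields $a^1,\dots,a^K$. Put $a^{K+1}=0$ and $h_{K+1}=g_0$. For $k=K,\dots,1$, with $z=y-a^k$, define
$$X_k(y)=0.01+\gamma^2h_{k+1}(z/\gamma)-V_{a^k}(z),\qquad h_k=g_{a^k}+\psi(X_k).$$
Let $h=h_1$ and $\Phi_k=h_k+Q$. Since $g_{a^k}(y)-V_{a^k}(z)$ is affine, each $h_k$ is convex.

If $|h_{k+1}-\Lambda|\le2$, then (5) gives
$$0.0099-1.5\Lambda(z)\le X_k(y)\le0.016-0.4\Lambda(z).$$
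Thus $|h_k-\Lambda|\le2$ as well, and by induction these bounds hold for all $k$. They have two consequences.

* If $\Lambda(z)>1/25$, then $h_k=g_{a^k}$ near $y$.
* If $\Lambda(z)\le1/200$, then $X_k>\eta$ near $y$. There, $h_k$ is an affine function plus $\gamma^2h_{k+1}(z/\gamma)$.

**Smoothness.** Where $\Lambda(z)\le1/200$, the function $h_k$ inherits the smoothness constant of $h_{k+1}$. Elsewhere, sublinearity gives $\Lambda(z/\gamma-a^{k+1})>5-1$, so $h_{k+1}=g_{a^{k+1}}$ near $z/\gamma$. There, $\nabla X_k$ has norm at most 3 and is $2D$-Lipschitz. So $\nabla h_k$ is locally Lipschitz with constant $3D+9/\eta\le50D$. Induction gives the constant $50D$ everywhere.

**Sub-optimality.** The inequality $\psi(t)\ge t-\eta/2$ gives
$$\Phi_k(y)\ge c_{a^k}+0.009+\gamma^2\Phi_{k+1}(z/\gamma),\tag{6}$$
with equality when $\Lambda(z)\le1/200$.

Define $o^{K+1}=0$ and $o^k=a^k+\gamma o^{k+1}\in[0,2]^D$. Equality holds in (6) at $o^k$. Since $\Phi_{K+1}(0)=0$, induction gives $\Phi_k(o^k)\le c_{a^k}+0.01$. We also obtain
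$$\Phi_k(y)-\Phi_k(o^k)\ge\gamma^2\big(\Phi_{k+1}(z/\gamma)-\Phi_{k+1}(o^{k+1})\big).$$
If $\Lambda(z)>1/25$, then (5) gives $\Phi_k(y)\ge c_{a^k}+0.015$, and hence $\Phi_k(y)-\Phi_k(o^k)\ge1/200$.

For a point $y$, put $y^1=y$ and $y^{k+1}=(y^k-a^k)/\gamma$. Say that $y$ *passes $k$ levels* if $\Lambda(y^l-a^l)\le1/25$ for all $l\le k$. By the preceding inequalities, a point that does not pass $K$ levels has sub-optimality at least $\gamma^{2K}/200$.

**Queries.** Fix the algorithm's coins, and extend its queries indefinitely. Let $\tau_k$ be the index of the first query that passes $k$ levels, with $\tau_0=1$. Near a point that does not pass $k$ levels, $h$ is unchanged when $h_k$ is replaced by $g_{a^k}$. So $\tau_k$, and the location of that query, depend only on $a^1,\dots,a^k$.

Condition on $a^1,\dots,a^{k-1}$, with $\tau_{k-1}$ finite. The field $a^k$ still has its original distribution. Run the algorithm with $h_k$ replaced by $g_{a^k}$. From index $\tau_{k-1}$ onward, answer each query by one query to the field $a^k$ at $y^k$. This run agrees with the true run until a query passes $k$ levels.

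Let $U$ be the number of cells uncovered by the first $J=\lfloor D/25\rfloor$ of these field queries. By Lemma 4(ii), each of them satisfies
$$\Lambda(y^k-a^k)\ge\tfrac12\big(\mathrm{top}(y^k-a^k)-\overline{y^k}+\overline{a^k}\big)\ge\tfrac12\big(\overline{a^k}-U/D^2\big).$$
Passing therefore requires $(1-\overline{a^k})+U/D^2\ge0.92$. The left side is nonnegative and has expectation at most $0.368+0.08$. By Markov's inequality, $\tau_k\ge\tau_{k-1}+J$ with conditional probability at least $1/2$.

Count this event as occurring also when $\tau_{k-1}=\infty$. The number of levels at which it occurs then dominates a $\mathrm{Binomial}(K,1/2)$ variable. By Hoeffding's inequality, this number is at least $K/4$ with probability at least $1-e^{-K/8}\ge3/4$. In that case $\tau_K>KD/200$. $\square$

The next lemma bounds the chance of locating the true mean early. For $0<r\le1$, let $\Theta$ be a maximal $r$-separated subset of the unit ball of $\mathbb R^m$. Comparing volumes gives $|\Theta|\ge r^{-m}$. Draw $\theta$ uniformly from $\Theta$, and draw the data from $\mathcal N(\theta,I/m)$. Then $\mathbb E\|x-\theta\|^4=1+2/m\le3$, as Definition 2 requires.

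**Lemma 6.** *Any guess based on $n$ data points and independent randomness equals $\theta$ with probability at most $(6r^2(1+n))^{m/2}$.*

*Proof.* For $n=0$ the probability is at most $r^m$. For $n\ge1$ the sample mean is sufficient. Since $\|z-\theta\|^2\ge\|z\|^2/2-1$, its density at $z$ is at most
$$(nm/2\pi)^{m/2}\exp(m/2-m\|z\|^2/4)$$
for every $\theta\in\Theta$. This function has integral $(2en)^{m/2}$. The success probability is at most this integral divided by $|\Theta|$. $\square$

*Proof of Theorem 2(b).* It suffices to prove the bound for each term of $E_i$ separately.

**The statistical term.** Take $F(w)=\|w\|^2/2$ and $r^2=1/(24(1+n_i))$. Round the output to a nearest point of $\Theta$. By Lemma 6, this guess is wrong with probability at least $1/2$, and in that case the output is at distance at least $r/2$ from $\theta$. Thus $\mathrm{err}_i\ge r^2/16$.

**The function for step $j$.** Fix $j$, and take $r^2=1/(6b_j)$. For each $\vartheta\in\Theta$, put $\zeta_\vartheta=8\vartheta/r$ and draw an independent copy $h_\vartheta$ of the function in Lemma 5. The parameters $D$ and $K$ are chosen below. On $\mathbb R^m\times\mathbb R^D$, define
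$$F_0(u,y)=\|u\|^2+Q(y)+g_0(y)+\sum_{\vartheta\in\Theta}\psi\Big(4-\tfrac12\|u-\zeta_\vartheta\|^2+h_\vartheta(y)-g_0(y)\Big).$$

Since $|h_\vartheta-g_0|\le3$, the term for $\vartheta$ vanishes near every point with $\|u-\zeta_\vartheta\|\ge4$. The open balls of radius 4 around the points $\zeta_\vartheta$ are disjoint. So locally, for a single $\vartheta$,
$$F_0=\tfrac12\|u\|^2+Q(y)+A_1+\psi(A_2-A_1),$$
where
$$A_1=\tfrac12\|u\|^2+g_0(y),\qquad A_2=4+\langle\zeta_\vartheta,u\rangle-\tfrac12\|\zeta_\vartheta\|^2+h_\vartheta(y).$$
It follows that $F_0-\|u\|^2/2-Q(y)$ is convex.

A convex function within bounded distance of the 2-Lipschitz function $\Lambda$ is itself 2-Lipschitz. Thus $\nabla(A_2-A_1)$ has norm at most 8 wherever $A_2-A_1\ge0$. It is also $O(D)$-Lipschitz, so $F_0$ is $O(D)$-smooth.

Put $\sigma=r/16$ and
$$F(u,v)=\sigma^2F_0\big(u/\sigma,\ 2\sqrt D\,v/\sigma\big).$$
Then $F$ is 1-strongly convex and $C_1D^2$-smooth, for an absolute constant $C_1\ge1$. Choose $D=\lfloor\sqrt{\kappa/C_1}\rfloor$. This is at least 100 for $\kappa\ge C$, and $m+D\le d$. Since $F_0(0)\le7$ and $F_0\ge-1/200$, we have $F(0)-\min F\le1$. So the problem satisfies Definition 2.

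In the coordinates of $F_0$, the risk equals $\sigma^2(F_0-2\langle\zeta_\theta,u\rangle)$. Write $\Phi_\theta=h_\theta+Q$. Using $\psi(t)\ge t-\eta/2$ in the term for $\theta$ gives
$$F_0(u,y)-2\langle\zeta_\theta,u\rangle\ge\tfrac12\|u-\zeta_\theta\|^2+\Phi_\theta(y)+\text{const}.$$
Equality holds at $u=\zeta_\theta$ for every $y$, because there $A_2-A_1\ge1$. Hence an output with second coordinate $y$ has excess risk at least
$$\sigma^2\big(\Phi_\theta(y)-\min\Phi_\theta\big).\tag{7}$$

**Counting useful computations.** Say that a computation *visits* $\vartheta$ if its query has $\|u-\zeta_\vartheta\|<4$ in the coordinates of $F_0$. It visits at most one candidate. The function $F$ and the algorithm's coins are independent of $\theta$ and the data. So the candidate visited by a computation in step $l$ is a guess based on $n_l$ points and independent randomness. By Lemma 6 and (2), the expected number of visits to $\theta$ up to step $j$ is at most
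$$\rho\sum_{l\le j}\big(6r^2(1+n_l)\big)^{m/2}=\frac{\rho}{b_j^{m/2}}\sum_{l\le j}(1+n_l)^{m/2}\le\sqrt\kappa.$$
There are at most $W_j$ later visits. By Markov's inequality, with probability at least $3/4$ the total is at most $4(\sqrt\kappa+W_j)$.

Choose the least $K\ge12$ with $KD/200\ge4(\sqrt\kappa+W_j)+1$. Then $K=O(1+W_j/\sqrt\kappa)$. Condition on $\theta$, the data, the coins, and all $h_\vartheta$ with $\vartheta\ne\theta$. The function $h_\theta$ retains its distribution, and the algorithm accesses it only through visits to $\theta$, at one query per visit. Count the output as one more query, and stop the simulation if it would exceed $KD/200$ queries.

By Lemma 5 and a union bound, with probability at least $1/2$ the simulation finishes and its output has $\Phi_\theta(y)-\min\Phi_\theta\ge\gamma^{2K}/200$. With (7), this gives
$$\mathrm{err}_i\ge\frac{\sigma^2\gamma^{2K}}{400}\ge c\,\frac{e^{-CW_j/\sqrt\kappa}}{b_j}.\qquad\square$$
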